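# A Note on Optimal Lotteries for Three or More Uniformly Distributed Goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the revenue-maximizing mechanism for selling $n\ge3$ goods to an additive buyer whose values are i.i.d. uniform on $[c,c+1]$, in a range of $c$ where it must randomize. It offers the full bundle and $n$ lotteries, each delivering one good for sure and every other good with a common probability. For $n=3$ this holds for $0.02\le c<c^*\approx0.2744$. For every $n\ge4$ it holds on an interval ending at $\gamma_n=(n!-n-1)/n^2$. For $n\ge26$ that interval contains $[2^{12-n}\gamma_n,\gamma_n)$, and no menu of this shape is optimal for $0<c\le2^{-n}\gamma_n$. The proofs have to use the convexity of the buyer's utility. Indeed, for $n\ge3$ and any positive Lipschitz joint density on a box with positive lower endpoints, we show that dropping convexity strictly raises the value of the problem unless every optimal mechanism is full bundling.

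## 1 Introduction

A monopolist sells $n$ goods to one additive buyer, whose values are i.i.d. uniform on $[c,c+1]$. She may offer lotteries, and she maximizes expected revenue. For $n=2$, Pavlov [10] found that the optimum is deterministic at $c=0$, randomized for $0<c<0.077$, and full bundling beyond that. Thirumulanathan, Sundaresan and Narahari [12] extended this to all rectangles. Giannakopoulos [4] solved the two-good program in which the convexity of the buyer's utility is dropped. This reproves Pavlov's result for $c=0$ and $c\ge0.092$. In between, the relaxed solution is not a mechanism, so the method does not reach the randomized regime.

For $n\ge3$ and $c=0$, the deterministic Straight-Jacket Auction is optimal. This was shown for three goods in [9], for up to six in [5], and recently for all $n$ by Basford and Condorelli [1]. For $c>0$, Daskalakis, Deckelbaum and Tzamos [2] proved that full bundling is optimal when $c$ is large given $n$, and is not optimal when $n$ is large given $c$. Their argument for the second statement applies whenever $c$ is below
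$$\gamma_n=\frac{n!-n-1}{n^2}.$$
We know of no earlier solution with $n\ge3$ and $c>0$ in a case where bundling fails.

Here we give such solutions for every $n\ge3$. Throughout, $m=n-1$ and $k=n-2$. For $c>0$ and $a\ge0$ define
$$\alpha=\frac{c+1}{mkc+2ma+\frac{(n+1)a^2}{nc}},\qquad d=\frac{\alpha a^2}{nc},\qquad \ell=d+\alpha a,\qquad t=1+a-\ell, \tag{1}$$
$$E(a)=(n+1)\big(t^n-n(1-\alpha)a^n\big)+n^2c\,\big(t^m-m(1-\alpha)a^m\big).$$
Take the smallest $a>0$ with $E(a)=n!$ and $\alpha<1$. The menu $\mathcal M(n,c)$ lets the buyer take nothing, or one of the following:

- the full bundle, at price $nc+t$;
- one good of her choice for sure and each other good with probability $\alpha$, at price $c(1+m\alpha)+1-d$.

Let $c^*\approx0.2744$ be the unique root in $(0,1)$ of
$$4t_0^3+9ct_0^2=6,\qquad\text{where } t_0=\tfrac14\Big(3-5c+2\sqrt{6c^2+3c}\Big). \tag{2}$$

**Theorem 1.** *The menu $\mathcal M(n,c)$ is well defined, and is the unique optimal mechanism up to null sets, in each of these cases:*

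1. *$n=3$ and $1/50\le c<c^*$;*
2. *$n\ge4$ and $\gamma_n-\varepsilon_n<c<\gamma_n$, for some $\varepsilon_n>0$;*
3. *$n\ge26$ and $2^{12-n}\gamma_n\le c<\gamma_n$.*

*If $n\ge26$ and $0<c\le2^{-n}\gamma_n$, no menu of this shape is optimal, whatever its probability $\alpha$ and its two prices.*

For example, with three goods on $[0.1,1.1]$ we get $\alpha\approx0.314$, a lottery price of about $1.020$ and a bundle price of about $1.410$. For $n\ge26$ the theorem locates the lower end of this regime within a constant factor. It leaves the remaining values of $c$ untreated, in particular $0<c<0.02$ for three goods.

Our second result shows that the loss from dropping convexity, found in [4] for two uniform goods, is the rule for three or more.

**Theorem 2.** *Let $n\ge3$, and let the values have a positive Lipschitz joint density on $\prod_j[c_j,c_j+b_j]$, with all $c_j>0$. If dropping convexity leaves the optimal value unchanged, then every optimal mechanism is full bundling. In particular, for i.i.d. uniform values on $[c,c+1]$ the relaxed value is strictly larger whenever $0<c<\gamma_n$, and for $n=3$ whenever $0<c<c^*$.*

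We verify optimality one menu entry at a time, by testing a signed measure against convex functions, as in [2] and [12]. Moving mass to the top faces of the cube is also a known device; see [6, 7]. The main work concerns the buyers of the full bundle. For $n\ge4$ we split the level sets of the test functions into large ones, handled by the Efron–Stein inequality, and small ones, handled by convexity and the Loomis–Whitney inequality.

## 2 Formulation and Optimality Criterion

Begin in the setting of Theorem 2, with density $f$, and write the values as $x_j=c_j+y_j$. For a nonnegative vector, $|y|$ is the sum of its coordinates and $\|y\|$ is the largest one. For a set, $|\cdot|$ is its volume.

Truthful mechanisms correspond to convex utilities $u\ge0$ with $\nabla u\in[0,1]^n$ almost everywhere [11]. We call these *feasible*. The *relaxed* program admits all Lipschitz $u\ge0$ with $\nabla u\in[0,1]^n$. The program in [4] also drops $\nabla u\ge0$. Its value is at least as large, so Theorem 2 holds for it too.

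Integration by parts [9, 2] gives the revenue
$$\mathcal R(u)=\int(x\cdot\nabla u-u)f=\int u\,d\mu .$$
The signed measure $\mu$ has density $(c_j+b_j)f$ on the *top face* $y_j=b_j$, density $-c_jf$ on the *bottom face* $y_j=0$, and a bounded density inside the box. Its total mass is $\mathcal R(1)=-1$. An optimal feasible $u$ exists by the Arzelà–Ascoli theorem, since we may assume $u(0)=0$. In the uniform case the box is $[0,1]^n$ and the three densities are $c+1$, $-c$ and $-(n+1)$.

The first lemma is essentially the obstruction to bundling used in [2].

**Lemma 1.** *Let $u$ be an optimal feasible utility.*

*(a) On each top face, $u>0$ almost everywhere.*

*(b) In the uniform case, if $u\ge|y|-s$ for some $s>0$, then $(n+1)s^n+n^2cs^m\ge n!$.*

*Proof.* (a) Replace $u$ by $\max\{u,\,y_j-b_j+\varepsilon\}$. This adds $\varepsilon$ on the zero set of $u$ in the $j$th top face. Its effect on $\mathcal R$ off that face is $O(\varepsilon^2)$.

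(b) Comparing $u$ with $(u-\varepsilon)_+$ as $\varepsilon\to0$ gives $\mu(\{u>0\})\ge0$, so $\mu(\{u=0\})\le-1$. The set $\{u=0\}$ lies in $\{|y|\le s\}$, where the negative part of $\mu$ has mass at most $(n+1)s^n/n!+ncs^m/m!$. ∎

From here until Section 5 the values are uniform. Call $a>0$ *admissible* if $E(a)=n!$, $\alpha<1$ and $a+\ell\le1$. The corresponding menu has utility
$$u^*(y)=\max\Big\{0,\ |y|-t,\ \max_j\big(y_j+\alpha(|y|-y_j)-1+d\big)\Big\}.$$
Its zero set $Z$ is the simplex $\{y\ge0:|y|\le t\}$ with $n$ corners removed. Writing $y=(y_1,w)$, the first corner is
$$\{|w|<a,\ \ 1-d-\alpha|w|<y_1\le t-|w|\}.$$
It has volume $(1-\alpha)a^n/n!$. On it $y_1>1-\ell\ge a>|w|$, so the corners are disjoint. Likewise, each bottom face loses $m$ corners of area $(1-\alpha)a^m/m!$, and $Z$ misses the top faces. Hence $\mu(Z)=-E(a)/n!=-1$.

By symmetry we work in $K=\{(y_1,w):\|w\|\le y_1\le1\}$. There
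$$u^*=\big(y_1-1+g(|w|)\big)_+,\qquad g(s)=\max\{d+\alpha s,\ 1-t+s\}.$$
The two pieces of $g$ meet at $g(a)=\ell$. Above a given $w\in[0,1]^m$, the part of $K$ where $u^*>0$ has length
$$L(w)=\min\{1-\|w\|,\ g(|w|)\}.$$
Let $\nu$ be the signed measure on $[0,1]^m$ with volume density $(n+1)L-c-1$ and with density $cL$ on each face $w_j=0$. Its total mass is $-\mu(\{u^*>0\})/n=0$.

Convexity enters through the next lemma. A function is *quasiconvex* if its sublevel sets are convex.

**Lemma 2.** *Let $\psi$ be bounded, measurable, symmetric and quasiconvex on $\{w\ge0:|w|\le s_0\}$, where $s_0\le1$. Let $\theta\ge0$ be bounded, measurable and supported in $[0,s_0]$. Then*
$$\int\theta(|w|)\,\psi\,dw\ \le\ \sum_{j=1}^m\int_{w_j=0}\frac{|w|}{mk}\,\theta(|w|)\,\psi .$$

*Proof.* On the simplex $\{|w|=s\}$, symmetry and quasiconvexity make $\psi$ smallest at the barycenter and nondecreasing along rays from it. Projection along these rays maps the uniform distribution on the simplex to the uniform distribution on its boundary. So the mean of $\psi$ on the simplex is at most its mean on the boundary. The volume and the total face area per unit of $s$ are $s^{m-1}/(m-1)!$ and $ms^{m-2}/(m-2)!$, and their ratio is $s/(mk)$. ∎

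Put $D(s)=(n+1)g(s)-c-1$. Consider the simplices $\{|w|=s\}$ on which $L=g(s)$. When bounding $\int\psi\,d\nu$ from below, Lemma 2 lets us move their negative volume mass to the faces. This preserves total mass and leaves the face density
$$C(s)=cg(s)+\frac{s}{mk}\min\{D(s),0\}.$$
Substituting (1), with $H(s)=s^m(s-a)^2$, we find
$$D(a)=-\alpha\big((n-3)a+mkc\big)<0, \tag{3}$$
$$c(d+\alpha s)+\frac{s}{mk}\big((n+1)(d+\alpha s)-c-1\big)=\frac{\alpha\,H''(s)}{nmk\,s^{m-2}}. \tag{4}$$
Since $D$ is increasing, $C$ equals (4) for $s\le a$. For $s\ge a$ we have $g(s)\ge d+\alpha s$ and $H''(s)\ge0$, so
$$C(s)\ge0\qquad(s\ge a). \tag{5}$$

Let $T=\{w\ge 0:|w|\le a\}$. On $T$ we have $L=g$, because $a+\ell\le1$. Both $H$ and $H'$ vanish at $0$ and at $a$. Therefore $\nu(T)=0$, and the complement of $T$ also has $\nu$-mass zero.

**Lemma 3.** *Let $a$ be admissible. Suppose that*
$$\int_{|w|>a}\psi\,d\nu\ge0 \tag{6}$$
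*for every continuous, symmetric, convex and coordinatewise nonincreasing $\psi$ on $[0,1]^m$. Then $u^*$ is the only optimal feasible utility.*

*Proof.* Averaging over permutations of the goods preserves feasibility and revenue. So let $u$ be feasible and symmetric, and put $\varphi(w)=u(1,w)-g(|w|)$. We have
$$u\ge0\ \text{ on } K\cap Z,\qquad u(y_1,w)\ge u(1,w)+y_1-1\ \text{ on } K\setminus Z. \tag{7}$$
Thus $u-u^*\ge0$ on $K\cap Z$, and $u-u^*\ge\varphi(w)$ on $K\setminus Z$. Since $\mu$ is negative off the top faces,
$$\mathcal R(u)-\mathcal R(u^*)\le-n\int\varphi\,d\nu .$$

Outside $T$, $\varphi$ agrees with $u(1,w)-(1-t+|w|)$, to which (6) applies. On $T$, $\varphi$ is convex, so its mean $\beta(s)$ over the boundary of $\{|w|=s\}$ is convex in $s$. By Lemma 2 and (4), $\int_T\varphi\,d\nu$ is at least a positive multiple of
$$\int_0^aH''\beta\,ds=\int_0^aH\,d\beta'\ge0 .$$
Hence $u^*$ is optimal.

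Now let $u$ be any optimum. Its symmetrization satisfies (7) with equality, and therefore so does every permuted copy $v$ of $u$. If $g(|w|)<1-\|w\|$, the segment of $K$ above $w$ meets $Z$, which forces $v(1,w)=g(|w|)$. This covers the interior of $T$ and a neighborhood of $(a/m,\dots,a/m)$.

In particular, $v(1,w)=1-t+|w|$ on an open set. Convexity gives $v(1,w)\ge1-t+|w|$ everywhere, and the gradient bound gives the reverse inequality for $|w|\ge a$. So $v(1,w)=g(|w|)$ for all $w$, and $v=u^*$ on $K$. As this holds for every copy $v$, we get $u=u^*$. ∎

## 3 The case of $n=3$

We prove part 1 of Theorem 1. Put $p=(c+1)/4$. By (3), $\ell=p-c\alpha/2$.

**The parameters.** For $0<c<1$, $\alpha$ decreases in $a$ and equals $1$ at $a_0=(\sqrt{6c^2+3c}-3c)/2$. There $t=t_0$ and $E(a_0)=4t_0^3+9ct_0^2$. As a function of $c$, $t_0$ increases from $3/4$ to $1$ on $[0,1]$, because its derivative has the sign of $9-3c-6c^2$. So (2) has a unique root, and evaluating at $0.28$ shows that $c^*<0.28$.

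Fix $c\in[0.02,c^*)$, so that $E(a_0)<6$. Let $a_1>a_0$ be the first value at which $t$ reaches $\hat t=1.22-c/2$. Then $a_1=\hat t-1+\ell\le\hat a:=0.47-c/4$, and
$$E(a_1)\ge4(\hat t^3-3\hat a^3)+9c(\hat t^2-2\hat a^2)=6.017516+2.4771c-4.1475c^2+0.8125c^3>6 .$$
So the smallest root $a>a_0$ of $E(a)=6$ exists, and it has $t\le\hat t$. It is admissible, since $a\le0.47$ and $\ell\le p\le0.32$.

Define $\rho>a$ by $g(\rho)=p$, that is, $\rho=t-1+p$. Then
$$e:=1-p-\rho=\tfrac{3-c}{2}-t\ge0.28 .$$

**Reduction to one dimension.** To prove (6), write $w=(r,z)$ and restrict by symmetry to $z\le r$. For $a<r+z\le\rho$ we have $L=g$, and the volume density $4(L-p)$ is nonpositive. Move this mass to the axis $z=0$ by Lemma 2. The part of $\nu$ outside $T$ becomes a measure $\tilde\nu$ of total mass zero, made up of:

- an axis density on $(a,1]$, which is nonnegative by (5) and equals $cL$ for $r\ge\rho$;
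- the volume density $4(L-p)$ on $r+z>\rho$, which is nonnegative for $r\le1-p$ and equals $-4(r-1+p)$ for $r\ge1-p$.

Let $N(b)=\tilde\nu(\{z\le b\})$. We claim that (6) follows if $N\ge0$ on $[0,1]$.

First remove the rectangle $[1-p,1]\times[0,c/4]$, together with its piece of the axis. Its mass is zero. Since $\psi$ is nonincreasing, its contribution to $\int\psi\,d\tilde\nu$ is at least
$$c\int_{1-p}^1\big[(1-r)-(r-1+p)\big]\psi(r,0)\,dr\ge0 .$$
On the remainder, replace $\psi(r,z)$ by $\chi(z)=\psi(\max\{1-p,z\},z)$. By the signs above, this cannot increase the integral. The remaining mass of $\{z\le b\}$ is nonnegative for $b\le c/4$, and it equals $N(b)$ for $b\ge c/4$. Since $\chi$ is nonincreasing and $N(1)=0$, integration by parts proves the claim.

**The inequality $N\ge0$.** Integrating $L$ along the axis from $\rho$ to $1$ gives
$$N(0)\ge c\big(p^2/2+pe+e^2/4\big)\ge0.12\,c(1+c).$$
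Integrating the piecewise linear density $4(L-p)$ over $r$ gives
$$N'(z)=\begin{cases}(e+z)^2-2p^2-2(2z-\rho)_+^2,&0<z\le t/3,\\[2pt] 2(1-z)(1-z-2p),&t/3\le z\le1.\end{cases}$$
Here $\rho/2\le t/3$. Also $t/3\le1-2p$, because $t\le\hat t$ and $c\le0.28$.

Put $q=\sqrt2\,p$, so that $0.28<q\le0.354(1+c)$. For $b\le\rho/2$, the bound $e\ge0.28$ yields
$$N(b)\ge N(0)-\int_{0.28}^q(q^2-x^2)\,dx\ge N(0)-q(q-0.28)^2,$$
and therefore
$$\frac{N(b)}{1+c}\ge0.12c-0.354\,(0.074+0.354c)^2 .$$
The right side is concave in $c$ and positive at $c=0.02$ and $c=0.28$. So $N\ge0$ on $[0,\rho/2]$.

On $[\rho/2,t/3]$ the function $N'$ is concave. It is nonnegative at $t/3$. It is also nonnegative at $\rho/2$, since $e+\rho/2=(e+1-p)/2\ge0.48>q$. Hence $N$ increases on $[\rho/2,1-2p]$ and then decreases to $N(1)=0$. This proves (6), and Lemma 3 gives part 1. ∎

## 4 The case of $n\ge4$

For $n\ge4$ and $c\ge1$, the definitions (1) give
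$$\alpha\le\frac{2}{mk}<1,\qquad \ell\le\frac{(c+1)a}{mkc}\cdot\frac{1+a/(nc)}{1+2a/(kc)}\le\frac{2a}{mk},\qquad t-1\ge a\Big(1-\frac2{mk}\Big). \tag{8}$$

We use two classical inequalities.

- *Efron–Stein* [3]: if $V\subseteq[0,1]^n$ is measurable and symmetric, and $v_j$ is the length of its section along a random line in direction $j$, then $|V|(1-|V|)\le\sum_j\mathbb E[v_j(1-v_j)]$.
- *Loomis–Whitney* [8]: if $B\subseteq\mathbb R^k$ is bounded and Borel, with $k\ge2$, then $|B|^{k-1}$ is at most the product of the areas of its $k$ coordinate projections. Hence these areas sum to at least $k|B|^{1-1/k}$.

The hypotheses of the next lemma can be checked directly for any given $n$ and $c$.

**Lemma 4.** *Let $n\ge4$, $c\ge1$, $a>0$ and $E(a)=n!$. For a number $\lambda>0$ put*
$$\kappa=\big(\sqrt c+\sqrt{c+1}\big)^2,\qquad R=t-1+\lambda,\qquad M=n+1+ck/\lambda,$$
$$P(r)=M\min\{1-r,\ 1-t+r\}-c-1 .$$
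*Suppose that*
$$\frac1m\le\lambda\le1-\frac t2,\qquad (n+1)R\le mk\lambda,\qquad \kappa\lambda^k\ge1,\qquad\int_R^1r^kP(r)\,dr\ge0. \tag{9}$$
*Then $a$ is admissible and (6) holds.*

*Proof.* By (8) and (9),
$$a\Big(1-\frac2{mk}\Big)\le R-\lambda\le R\Big(1-\frac{m+2}{mk}\Big),$$
so $a\le kR/m$. We also have $1/m\le R\le t/2$ and $g(R)=\lambda\le1-R$. Hence $a+\ell\le R+\lambda\le1$, and $a$ is admissible.

The complement of $T$ has $\nu$-mass zero. So it suffices to prove $\nu(A\setminus T)\ge0$ for each set $A=T\cup\{\psi>\text{const}\}$. Such a set is symmetric and closed downwards, and its complement $U$ is convex. Define
$$V=\{y\in[0,1]^n:\ |y|\ge t\ \text{ and }\ y_{-j}\in U\text{ for all }j\}.$$
This set is closed upwards. A point $(y_1,w)\in K$ belongs to it exactly when $w\in U$ and $y_1\ge1-L(w)$. Therefore
$$\mu(V)=-n\,\nu(U)=n\,\nu(A\setminus T).$$

*Large sets: $1-|V|\ge1/\kappa$.* Write $\mu(V)+|V|$ as the sum over $j$ of
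$$(c+1)\,|V\cap\{y_j=1\}|-c\,|V\cap\{y_j=0\}|-|V| .$$
A line in direction $j$ whose section has length $v\in(0,1)$ contributes
$$c+1-v=v(1-v)\Big(\frac{c+1}{v}+\frac{c}{1-v}\Big)\ge\kappa\,v(1-v).$$
All other lines contribute at least $0$. By Efron–Stein, $\mu(V)\ge|V|\big(\kappa(1-|V|)-1\big)\ge0$.

*Small sets: $1-|V|<1/\kappa\le\lambda^k$.* Let $B_r=\{z\in[0,r]^k:(r,z)\in A\}$. Since $A$ is closed downwards, $r^{-k}|B_r|$ is nonincreasing in $r$. For $r\ge1/m$ this gives
$$1-|V|\ge n\int_A(1-\|w\|)\,dw=nm\int_0^1(1-s)|B_s|\,ds\ge r(n-mr)|B_r|\ge|B_r| .$$
So $|B_r|<\lambda^k$ for $r\ge1/m$. Taking $r=\lambda$ shows that $(\lambda,\dots,\lambda)\notin A$. Thus every point of $A$ has a coordinate below $\lambda$. We now treat the parts $\|w\|>R$ and $\|w\|\le R$ separately.

For $r>R$, the projections of $B_r$ are its sections by the faces $z_j=0$. By Loomis–Whitney, their areas sum to at least $k|B_r|/\lambda$. Also $L\ge\min\{1-r,1-t+r\}$ when $\|w\|=r$. Hence
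$$\nu\big(A\cap\{\|w\|>R\}\big)\ge m\int_R^1\big(r^{-k}|B_r|\big)\,r^kP(r)\,dr .$$
The function $P$ is concave, with $P(R)=M\lambda-c-1>0>P(1)$. So it changes sign once, at some $r_0$. The integral is therefore at least $r_0^{-k}|B_{r_0}|\int_R^1r^kP\ge0$.

It remains to treat $(A\setminus T)\cap\{\|w\|\le R\}$. We charge all of its negative volume mass to its face mass.

For $a<|w|\le R$ we have $L=g$. Apply Lemma 2 there to the indicator of $A$. This leaves the face density $C(s)\ge0$, and $D\ge-2c$ gives
$$C(s)\ge c\Big(1-t+s-\frac{2s}{mk}\Big). \tag{10}$$

For $\|w\|\le R<|w|$ we have $L\ge\lambda\ge1/m$, so the volume density is at least $-c$. Charge such a point $w\in A$ to the point $z\in A$ obtained by setting its smallest coordinate $x$ to zero. With $s=|z|$, we have
$$R-s<x\le\min\{\lambda,\ s/k\}.$$
In particular $s>kR/m\ge a$, so $z\notin T$. If $s>R$, the density charged to $z$ is at most $c\lambda\le cL(z)$. If $s\le R$, it is at most $c(s+s/k-R)$, and by (10) the face density left over is at least
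$$c\Big(\lambda-\frac{(n+1)s}{mk}\Big)\ge0 .$$
So this part also has nonnegative mass. ∎

To check the last condition in (9), note that $P>0$ on $[R,t/2]$. Put $h=1-t/2$, and let $X$ have density proportional to $(1-x)^k$ on $[0,h]$. Integrating the derivative of $x(h-x)(1-x)^k$ gives $h-2\mathbb EX\le kh\,\mathbb EX$. So $\mathbb EX\ge1/(k+2/h)$, and the last condition in (9) holds whenever
$$M\ge(c+1)\Big(k+\frac{2}{1-t/2}\Big). \tag{11}$$

**Proof of part 2.** At $c=\gamma_n$ and $a=0$ we have $t=1$ and $E=n!$, and both partial derivatives of $E$ are positive. So for $c$ slightly below $\gamma_n$, the smallest positive root $a$ exists, and it tends to $0$ as $c\to\gamma_n$. Note that $\gamma_n\ge\gamma_4=19/16>1$. By continuity, it suffices to check (9) strictly at $c=\gamma_n$ and $t=1$.

Take $\lambda=2/5$, so that $R=2/5$. The first two conditions are immediate.

For $n\ge5$ we have $\kappa>4\gamma_n>(5/2)^k$, because $\gamma_5=4.56$ and $\gamma_{n+1}/\gamma_n\ge n^2/(n+1)$. Condition (11) reads $c(3k/2-4)\ge1$, and it holds strictly.

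For $n=4$ we have $\kappa=(27+\sqrt{665})/8>25/4$ and $M=175/16$. Here
$$\int_{1/2}^1r^2P=-\frac{35}{3072},\qquad \int_{2/5}^{1/2}r^2P\ge\frac1{10}\cdot\frac4{25}\cdot\frac{35}{16}=\frac{35}{1000},$$
so the sum is positive. Lemmas 4 and 3 complete the proof. ∎

**Proof of part 3.** Let $n\ge26$ and $2^{12-n}\gamma_n\le c<\gamma_n$. Since $\gamma_n\ge k!/2$, we have $c\ge k!/2^k\ge1$. Also $E(0)<n!$.

Let $a_1$ be the first value at which $t$ reaches $\hat t=2-12/n$. By (8), $a_1\le\hat t/2$. Moreover
$$\hat t^{\,m}\ge2^m\exp\Big(-\frac{6(n-1)}{n-6}\Big)\ge2^m\exp(-7.5)>\frac{2^m}{1809}.$$
Consequently
$$E(a_1)\ge n^2c\,\hat t^{\,m}(1-m2^{-m})\ge\tfrac{2048}{1809}(n!-n-1)(1-m2^{-m})>n! .$$
So the smallest positive root exists and has $t\le\hat t$.

Take $\lambda=6/n$. The first condition in (9) holds because $t\le\hat t$, and the second because $R\le1$. The third follows from
$$\kappa\lambda^k\ge k!\,(3/n)^k\ge\exp(-k)\,(3k/n)^k\ge1 .$$
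Finally $M\ge ckn/6\ge4cn$, while the right side of (11) is at most $2c(k+n/3)\le4cn$. Lemmas 4 and 3 apply. ∎

### 4.1 The End of the Regime

We prove the last statement of Theorem 1. Let $n\ge26$ and $0<c\le2^{-n}\gamma_n$. Suppose that
$$u=\max\{0,\ |y|-t,\ \phi_1,\dots,\phi_n\},\qquad \phi_j=y_j+\alpha(|y|-y_j)-1+d,$$
is optimal for some $t$, $d$ and $\alpha\in[0,1]$. We may assume $\alpha<1$, since full bundling can also be written with lotteries priced out of the market.

We have $(n+1)2^n+n^2c\,2^m<n!$, so Lemma 1(b) gives $t>2$. Lemma 1(a), applied near $(1,0,\dots,0)$, then gives $d\ge0$. Hence $u=\phi_1$ on $\{y_1=1,\ y_3+\dots+y_n\le t-2\}$.

Add an offer that delivers goods 1 and 2 for sure, with utility
$$\phi_1+(1-\alpha)(y_2-1+\varepsilon)=\phi_2+(1-\alpha)(y_1-1+\varepsilon).$$
It raises $u$ by at most $\varepsilon$, and only where $y_1,y_2>1-\varepsilon$. So the negative part of $\mu$ causes a loss of $O(\varepsilon^3)$. The gain on the face $y_1=1$ is at least a positive constant times $\varepsilon^2$. This contradicts optimality. ∎

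## 5 The Necessity of Convexity

We prove Theorem 2. Assume that the two programs have the same value, and let $u$ be an optimal feasible utility. Then $u$ is also optimal for the relaxed program. Write $\mathbf e_j$ for the unit vectors and $b=(b_1,\dots,b_n)$ for the top corner of the box.

*Step 1: if $y_j=0$ and $u(y)>0$, then $u(y+s\mathbf e_j)=u(y)+s$ for all $s\in[0,b_j]$.*

The function
$$u_\varepsilon(y)=\big(u(\max\{y_j,\varepsilon\},y_{-j})-(\varepsilon-y_j)_+\big)_+$$
is allowed in the relaxed program. It satisfies $0\le u-u_\varepsilon\le\varepsilon$, and it equals $u$ when $y_j\ge\varepsilon$. Therefore
$$0\ge\mathcal R(u_\varepsilon)-\mathcal R(u)=c_j\int_{y_j=0}\min\big\{u(y),\ \varepsilon+u(y)-u(y+\varepsilon\mathbf e_j)\big\}\,f+O(\varepsilon^2).$$
Divide by $\varepsilon$ and let $\varepsilon\to0$. Since $c_jf>0$, the right derivative of $u$ in direction $j$ equals $1$ at almost every point of this face where $u>0$. By convexity it stays $1$ along the whole segment. Continuity extends the conclusion to every such point.

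*Step 2: $u(b-b_i\mathbf e_i)>0$ for every $i$.*

Otherwise $u$ vanishes on the face $y_i=0$, so $u(y)\le y_i$ everywhere. Since $n\ge3$, we can choose $j$ and $l$ with $i,j,l$ distinct. Let $0<\eta<\min\{b_i,b_l\}$. Then $u(b_j\mathbf e_j+\eta\mathbf e_i)=0$, for otherwise Step 1 in direction $l$ would give a point with $y_i=\eta$ and $u>b_l$.

So, within the top face $y_j=b_j$, the function $u$ vanishes on the facet $y_i=0$ and at one point outside it. By convexity it vanishes on a set of positive area. This contradicts Lemma 1(a).

*Step 3: $u$ is full bundling.*

Put $t=|b|-u(b)$. The gradient bound gives $u\ge(|y|-t)_+$. By Steps 1 and 2, $u=|y|-t$ on the edges of the box that meet at $b$.

Let $y$ be a point with $u(y)>0$ on any edge, say one in direction $i$. Raise its zero coordinates other than $y_i$ to their largest values, one at a time. By Step 1 this leaves $u(y)-|y|$ unchanged, and it ends on an edge through $b$. So $u(y)=|y|-t$.

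Thus $u=(|y|-t)_+$ on every edge. The hyperplane $|y|=t$ cuts the box into polytopes whose vertices lie on edges. By convexity, $u\le(|y|-t)_+$ on each of them, and so $u=(|y|-t)_+$.

Finally, consider the uniform case. If $(|y|-t)_+$ is optimal, Lemma 1(a) gives $t\le1$, and Lemma 1(b) with $s=1$ gives $c\ge\gamma_n$. So the relaxed value is strictly larger for $0<c<\gamma_n$. For $n=3$ we have $\gamma_3=2/9$, and Theorem 1 excludes bundling on $[2/9,c^*)$ as well. ∎
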